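# The dwell time guaranteed by the Gramians of a linear switched system

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced truncation method of Gosea, Petreczky, Antoulas and Fiter for linear switched systems uses Gramians that solve coupled Lyapunov equations. We ask which dwell time is guaranteed by the mere existence of these Gramians.

Suppose that all modes are stable and of order $n$, and that the series defining the Gramians converge to positive definite matrices. Then exponential stability and the Gramian energy bounds hold with a dwell time $\kappa_n$ that depends only on $n$. No smaller number works for all such systems, and
$$\kappa_n=n-\frac{\log^2 n}{2\pi^2}+O(\log n\,\log\log n).$$

We also find the exact stability condition for modes of different orders. If the balanced Gramians are truncated between distinct entries, the reduced model is stable for every dwell time exceeding its largest order. If all coupling matrices are identities, the optimal dwell time for stability drops to $n/2+O(\log^2 n)$.

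## 1 Introduction

Large dynamical models are often replaced by smaller ones before they are simulated or controlled. For linear systems, a standard tool is balanced truncation [2, 3]. Once the Gramians have been computed, they bound the energies of control and observation and certify stability.

A linear switched system (LSS) alternates between finitely many linear modes. At each switch its state is multiplied by a coupling matrix. Such a system can be unstable even if every mode is stable. One therefore imposes a dwell time, that is, a lower bound on the time between switches.

Several versions of balanced truncation exist for LSS. The Gramians in [4, 5] solve linear matrix inequalities. Those in [6] solve generalized Lyapunov equations, and stability is proved under additional inequalities. Recent work also uses a posteriori error estimators; see [7].

We study the Gramians of Gosea, Petreczky, Antoulas and Fiter [1], which are integrals over all switching scenarios. In [1], energy bounds are obtained with a dwell time $-\log\gamma/M$, and stability with twice that value. The constants $\gamma$ and $M$ come from additional inequalities between the Gramians and the coupling matrices. This dwell time can be arbitrarily large already in order two. It is undefined for a system with two modes of different orders.

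This suggests the following question. *The Gramians average over the switching times. Does their existence alone control the worst switching signal, and if so, beyond which dwell time?*

We show that it does, and that the threshold for modes of order $n$ is the best constant $\kappa_n$ in the inequality
$$t f(t)^2\le\kappa_n\int_0^\infty f(\tau)^2\,d\tau$$
for stable impulse responses $f$ of order $n$. Dwell time tests such as [8, 9, 10] work with the matrices of a given system and can give smaller values for it. The present threshold needs only the orders.

Inequalities of this kind are due to Borwein and Erdélyi [11]. On a finite interval, the best constant is known up to an absolute factor [12, Theorem 7.1]. François, Orvieto and Bach [13] proved the discrete-time counterpart of $\kappa_n\le n$, and gave filters matching it up to a constant factor. We do not claim the bound $\kappa_n\le n$ as new. We determine the first two terms of $\kappa_n$ with their exact constants.

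Section 2 fixes the class of systems. Section 3 recalls the Gramians and solves the extremal problem. Section 4 contains the energy bounds and the stability results. Examples are given in Section 5 and conclusions in Section 6.

## 2 Linear switched systems

**Definition 1.** Let $\Omega=\{1,\dots,D\}$ with $D\ge2$. An LSS $\Sigma$ of orders $n_1,\dots,n_D$ consists of real matrices $(A_q,B_q,C_q)$ with $A_q\in\mathbb R^{n_q\times n_q}$, and coupling matrices $K_{q,j}\in\mathbb R^{n_j\times n_q}$ for $q\ne j$.

A switching signal is a sequence $(q_1,t_1)(q_2,t_2)\cdots$ with $q_k\ne q_{k+1}$ and $t_k>0$. If the sequence is finite, its last duration is infinite. With $T_0=0$ and $T_k=t_1+\dots+t_k$, the dynamics are
$$\dot x=A_{q_k}x+B_{q_k}u,\quad y=C_{q_k}x\quad\text{on }(T_{k-1},T_k],\qquad x(T_k^+)=K_{q_k,q_{k+1}}x(T_k).$$

**Definition 2.** A signal has dwell times $\mu_1,\dots,\mu_D>0$ if $t_k\ge\mu_{q_k}$ for all $k$. The system is *uniformly exponentially stable* with these dwell times if there are $c,\alpha>0$ such that $|x(t)|\le ce^{-\alpha t}|x(0)|$ for $u=0$ and all such signals. When all $\mu_q$ equal $\mu$, we speak of dwell time $\mu$.

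We write $\|\cdot\|$ for the $L_2$ norm, over $(0,\infty)$ in time and over $\mathbb R$ in frequency. The Frobenius norm is $\|\cdot\|_F$, the spectral radius is $\rho$, and $|E|$ is the measure of a set $E$. The letter $C$ without an index denotes absolute constants.

## 3 Energy Gramians and exponential sums

### 3.1 Setup and notations

Let all $A_q$ be Hurwitz. On tuples $X=(X_q)_{q\in\Omega}$ of symmetric matrices, define the order preserving maps
$$(\mathcal NX)_q=\sum_{j\ne q}K_{q,j}^TX_jK_{q,j},\qquad(\mathcal LX)_q=\int_0^\infty e^{A_q^Tt}X_qe^{A_qt}\,dt,\qquad\mathcal T=\mathcal L\mathcal N.$$
Let $\mathcal N^*,\mathcal L^*$ be the adjoints for the trace inner product. The ordinary Gramians of the modes are $\mathcal Q^{(1)}=\mathcal L((C_q^TC_q)_q)$ and $\mathcal P^{(1)}=\mathcal L^*((B_qB_q^T)_q)$. The Gramians of [1] are
$$\mathcal Q=\sum_{k\ge0}\mathcal T^k\mathcal Q^{(1)},\qquad\mathcal P=\sum_{k\ge0}(\mathcal L^*\mathcal N^*)^k\mathcal P^{(1)}.\tag{1}$$
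When these series converge, their sums satisfy
$$\begin{aligned}A_q^T\mathcal Q_q+\mathcal Q_qA_q+\sum_{j\ne q}K_{q,j}^T\mathcal Q_jK_{q,j}+C_q^TC_q&=0,\\ A_q\mathcal P_q+\mathcal P_qA_q^T+\sum_{j\ne q}K_{j,q}\mathcal P_jK_{j,q}^T+B_qB_q^T&=0.\end{aligned}\tag{2}$$

**Definition 3.** An LSS is *balanceable* if all $A_q$ are Hurwitz, both series in (1) converge, and all $\mathcal P_q,\mathcal Q_q$ are positive definite.

**Remark 1.** Equations (2) fix a unit of time, because the coupling terms enter at rate one. If the sums in (2) are multiplied by $\lambda>0$, then rescaling time divides all dwell times below by $\lambda$.

The next lemma is standard for generalized Lyapunov equations.

**Lemma 1.** *Let all $A_q$ be Hurwitz.*

*(a) If $\Sigma$ is balanceable, then $\rho(\mathcal T)<1$. The converse holds if $B_qB_q^T=C_q^TC_q=I$ for all $q$.*

*(b) If $\rho(\mathcal T)<1$, there are $X_q>0$ and $\alpha>0$ such that the matrices $\tilde A_q=A_q+\alpha I$ are Hurwitz and*
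$$\tilde A_q^TX_q+X_q\tilde A_q+(\mathcal NX)_q<0.\tag{3}$$

**Proof of Lemma 1.** (a) The tuple $\mathcal T^k\mathcal Q$ is a tail of a convergent series, so it tends to zero. Every symmetric tuple lies between two multiples of $\mathcal Q$. Hence $\mathcal T^k\to0$. Conversely, $\mathcal L^*\mathcal N^*=(\mathcal N\mathcal L)^*$ has the same spectral radius as $\mathcal T$. So both series converge, and their first terms are positive definite.

(b) The tuple $X=\sum_{k\ge0}\mathcal T^k\mathcal LI$ is positive definite and satisfies $A_q^TX_q+X_qA_q+(\mathcal NX)_q=-I$. Choose $\alpha>0$ with $2\alpha X_q<I$ for all $q$. This gives (3), which implies that $\tilde A_q$ is Hurwitz. ∎

### 3.2 An extremal problem

**Definition 4.** Let $\mathcal E_n$ be the set of functions $f(t)=c^Te^{At}b$ with $b,c\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$ Hurwitz. Put
$$\kappa_n=\sup_{0\ne f\in\mathcal E_n}\frac{t f(t)^2}{\|f\|^2}.$$

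By rescaling time, the supremum is the same for every $t>0$. The sequence $\kappa_n$ is nondecreasing, and $\kappa_1=\sup_{a>0}2ae^{-2a}=1/e$.

**Lemma 2.** *If $A\in\mathbb R^{n\times n}$ is Hurwitz, $N\ge0$ and $t>0$, then*
$$e^{A^Tt}Ne^{At}\le\frac{\kappa_n}{t}\int_0^\infty e^{A^T\tau}Ne^{A\tau}\,d\tau.$$
*The integral is at most $X$ whenever $A^TX+XA+N\le0$.*

**Proof of Lemma 2.** Every component of $N^{1/2}e^{At}x$ belongs to $\mathcal E_n$. Apply Definition 4 to each component and add. For the second claim, integrate the derivative of $e^{A^T\tau}Xe^{A\tau}$. ∎

**Theorem 1.** *We have $\kappa_n\le n$ for all $n$. For all sufficiently large $n$,*
$$n-\frac{\log^2n}{2\pi^2}-C\log n\ \le\ \kappa_n\ \le\ n-\frac{\log^2n}{2\pi^2}+C\log n\,\log\log n.$$

#### 3.2.1 The upper bound

We use Carleson's formula for the Dirichlet integral [14], transferred conformally to the half-plane. Let $F(s)=a+\int_0^\infty\varphi(t)e^{-st}dt$ be not identically zero, with $\varphi$ bounded and exponentially decaying. Put $w(\omega)=|F(\mathrm i\omega)|$ and $\Psi(a,b)=(a^2-b^2)\log(a/b)\ge0$. Then
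$$\mathcal D(F):=\int_0^\infty t|\varphi(t)|^2dt=\frac1\pi\iint_{\operatorname{Re}s>0}|F'|^2\ \ge\ \frac1{4\pi^2}\iint_{\mathbb R^2}\frac{\Psi(w(\omega),w(\omega'))}{(\omega-\omega')^2}\,d\omega\,d\omega'.\tag{4}$$
Carleson's formula gives equality for outer functions, and an inner factor contributes a nonnegative term.

**Proof of Theorem 1, upper bound.**

*Step 1: reduction to an all-pass function.* Let $0\ne f\in\mathcal E_n$. Choose a minimal realization, of order $n'\le n$, whose observability Gramian is $I$. Then $A+A^T=-cc^T$ and $\|f\|=|b|$.

Put $k(t)=|e^{A^Tt}c|^2$ and $g(t)=c^Te^{At}c$. We have $k'=-g^2$, and $\int_0^\infty k=n'$ is the trace of the Gramian. Therefore
$$\frac{f(1)^2}{\|f\|^2}\le m:=k(1)=\int_1^\infty g^2\,dt,\qquad n'=\int_0^\infty t\,g^2\,dt.$$
In particular $m\le n$, which proves $\kappa_n\le n$.

Define
$$U(s)=1-\int_0^1g(t)e^{-st}dt,\qquad V(s)=-\int_0^\infty g(1+t)e^{-st}dt.$$
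Then
$$\Delta:=\mathcal D(U)+\mathcal D(V)=n'-m\le n-m.\tag{5}$$
Moreover, the function
$$U(s)+e^{-s}V(s)=1-c^T(sI-A)^{-1}c=\frac{\det(sI+A^T)}{\det(sI-A)}\tag{6}$$
has modulus one on the imaginary axis.

We may assume $m\ge n-\log^2n$, since otherwise there is nothing to prove. Thus $\Delta\le\log^2n$. From now on, regard $U,V$ as functions of $\omega$, where $s=\mathrm i\omega$.

*Step 2: $|U|$ and $|V|$ are nearly complementary indicator functions.* For $h\ge0$, let
$$e_h(\omega)=|U(\omega+h)-U(\omega)|+|V(\omega+h)-V(\omega)|.$$
Plancherel's theorem and $|e^{\mathrm i\theta}-1|^2\le2|\theta|$ give
$$\|e_h\|^2\le8\pi h\Delta.\tag{7}$$

Put $e_*=\max(e_{\pi/2},e_\pi,e_{3\pi/2})$. Fix $\omega$, and write $z=U(\omega)$ and $z'=e^{-\mathrm i\omega}V(\omega)$. Evaluating (6) at $\omega+h$ for $h=0,\pi/2,\pi,3\pi/2$ shows that
$$\big||z+\zeta z'|-1\big|\le e_*(\omega)\qquad\text{for }\zeta\in\{\pm1,\pm\mathrm i\}.$$
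One such $\zeta$ satisfies $\operatorname{Re}(\bar z\zeta z')\ge|z||z'|/\sqrt2$. For this choice,
$$2e_*(\omega)\ge\frac{|z+\zeta z'|^2-|z-\zeta z'|^2}{|z+\zeta z'|+|z-\zeta z'|}\ge\frac{2\sqrt2\,|z||z'|}{4\max(|z|,|z'|)}=\frac{\min(|z|,|z'|)}{\sqrt2}.$$
Since $|z+z'|=1$, we also have $\big|\max(|z|,|z'|)-1\big|\le\min(|z|,|z'|)$.

Let $E=\{\omega:|V|\ge|U|\}$. The last two inequalities and (7) yield
$$\big\||V|-1_E\big\|^2\le C\log^2n,\qquad\big\||U|-1_{E^c}\big\|^2\le C\log^2n.\tag{8}$$
Because $\|V\|^2=2\pi m$, it follows that $n\le|E|<\infty$ for large $n$.

*Step 3: translates of $E$.* Let $d(h)=\int|1_E(\omega+h)-1_E(\omega)|\,d\omega$. By (7) and (8), $d(h)\le C(1+h)\log^2n$. Put
$$h_0=e^4\log^3n,\qquad h_1=n/\log^3n,$$
and let $h_0\le h\le h_1$. Then
$$\int_E\big|E\cap[\omega,\omega+h]\big|\,d\omega=\int_0^h\Big(|E|-\frac{d(\tau)}2\Big)d\tau\ge|E|\,h\Big(1-\frac C{\log n}\Big).$$
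Hence some $\omega_0$ satisfies $|E\cap[\omega_0,\omega_0+h]|\ge h(1-C/\log n)$.

The integrals of $1_E(\omega+h)-1_E(\omega)$ over $(-\infty,\omega_0)$ and over $(\omega_0,\infty)$ are $\pm|E\cap[\omega_0,\omega_0+h]|$. Consequently,
$$d(h)\ge2h\,(1-C/\log n).\tag{9}$$

*Step 4: application of (4).* Let $w$ be $|U|$ or $|V|$, and put $\varepsilon=(\log^3n/h)^{1/2}\le e^{-2}$. By (8), $w$ differs from its indicator function by more than $\varepsilon$ on a set of measure at most $Ch/\log n$.

Combine this with (9). On a set of $\omega$ of measure at least $2h(1-C/\log n)$, one of $w(\omega),w(\omega+h)$ is at least $1-\varepsilon$ and the other is at most $\varepsilon$. On that set,
$$\Psi(w(\omega),w(\omega+h))\ge(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}\ge\log\frac1\varepsilon-2=\frac12\log\frac h{h_0}.$$
Counting both signs of $\omega-\omega'$, the double integral on the right of (4) is at least
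$$2\Big(1-\frac C{\log n}\Big)\int_{h_0}^{h_1}\log\frac h{h_0}\,\frac{dh}h=\Big(1-\frac C{\log n}\Big)\log^2\frac{h_1}{h_0}.$$
We add the estimates for $U$ and $V$ and use (5):
$$n-m\ge\frac{\log^2n}{2\pi^2}-C\log n\,\log\log n.\qquad∎$$

#### 3.2.2 The lower bound

**Proof of Theorem 1, lower bound.** We construct an exponential sum whose decay rates are the zeros of an explicit function $1+G$.

*Step 1: the function $G$.* For large $W$ and $\operatorname{Re}s>-1$, put $L_\pm(s)=\log(s+1\pm\mathrm iW)$, with principal logarithms. Define
$$H(s)=\frac{L_+(s)^2-L_-(s)^2}{2\pi\mathrm i}+\log\big(\sqrt2\,W^{3/2}\big)-2\log(s+W),\qquad G(s)=e^{-s+H(s)}.$$
Then $G(\bar s)=\overline{G(s)}$, and $H(0)$ is real. For fixed $W$, we have $L_+^2-L_-^2\to0$ at infinity in the closed right half-plane. Hence $e^{H(s)}=O(|s|^{-2})$ there.

Let $\eta(x)=\frac1{2\pi}\arctan(x)\log(1+x^2)$. This function vanishes only at $0$, and
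$$\eta(x)=\tfrac12\operatorname{sgn}(x)\log(1+|x|)+O(1).$$
At $s=\mathrm i\omega$, the first term of $H$ has real part $\eta(\omega+W)-\eta(\omega-W)$. With $x=\omega-W$, we obtain, up to absolute factors,
$$|G(\mathrm i\omega)|\asymp\begin{cases}(1+|x|)^{1/2},&0\le\omega\le W,\\(W/\omega)^{3/2}(1+x)^{-1/2},&\omega\ge W.\end{cases}\tag{10}$$

Let $W\to\infty$ with $x$ bounded. Then $L_+=\log(2W)+\mathrm i\pi/2+O(1/W)$ and $\log(s+W)=\log(\sqrt2W)+\mathrm i\pi/4+O(1/W)$. Substitution gives, locally uniformly in $x$,
$$-\mathrm i\omega+H(\mathrm i\omega)=-\mathrm i\beta(W)-\mathrm ix-\frac{\log^2(1+\mathrm ix)}{2\pi\mathrm i}+o(1),\tag{11}$$
where
$$\beta(W)=W+\frac{\log^2(2W)}{2\pi}+\frac{3\pi}8.$$

From now on, choose $W$ so that $\beta(W)=2\pi\ell$ for a large integer $\ell$. By (11), $G(\mathrm i(W+x))$ converges locally uniformly to a function $G_0(x)$ with $|G_0|=e^{-\eta}$ and $G_0(0)=1$. Thus $1+G_0$ has no real zero.

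By (10), there is an absolute constant $\xi$ such that $|G(\mathrm i\omega)|\ge2$ on $[0,W-\xi]$ and $|G(\mathrm i\omega)|\le1/2$ on $[W+\xi,\infty)$. Together these facts give an absolute $c_0>0$ such that, for large $\ell$,
$$|1+G(\mathrm i\omega)|\ge c_0\max(1,|G(\mathrm i\omega)|)\qquad(\omega\in\mathbb R).\tag{12}$$

*Step 2: counting zeros.* Let $n_W$ be the number of zeros of $1+G$ in the right half-plane, counted with multiplicity. By the argument principle and symmetry, $-\pi n_W$ is the increment of $\arg(1+G(\mathrm i\omega))$ over $[0,\infty)$.

On $[0,W-\xi]$, this increment differs by $O(1)$ from that of $\arg G$, which is $-\beta(W)+O(1)$ by (11). On $[W-\xi,W+\xi]$ it is $O(1)$, by uniform convergence to $1+G_0$. On the remaining half-line it is $O(1)$, since $|G|\le1/2$. Hence
$$n_W=2\ell+O(1)=\frac W\pi+\frac{\log^2(2W)}{2\pi^2}+O(1).\tag{13}$$

*Step 3: the exponential sum.* Define the real continuous function
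$$f(t)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm i\omega(t-1)}\frac{G(\mathrm i\omega)}{1+G(\mathrm i\omega)}\,d\omega.$$
The integrand is $e^{-st+H(s)}/(1+G(s))$ at $s=\mathrm i\omega$. For $t\ge0$ we may close the contour to the right. The residues show that $f$ is a sum of terms $p_\lambda(t)e^{-\lambda t}$. Here $\lambda$ runs over the zeros just counted, and $p_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$.

The zeros are symmetric under conjugation. So, on $[0,\infty)$, $f$ solves a real stable linear differential equation of order $n_W$. Therefore $f\in\mathcal E_{n_W}$.

Now use $f(1)^2/\|f\|^2\ge2f(1)-\|f\|^2$, and bound $\|f\|^2$ by Plancherel's theorem on the whole line:
$$\kappa_{n_W}\ge\frac1{2\pi}\int_{\mathbb R}\Big(2\operatorname{Re}\frac G{1+G}-\Big|\frac G{1+G}\Big|^2\Big)d\omega=\frac1\pi\int_0^\infty\Big(1-\frac1{|1+G|^2}\Big)d\omega.\tag{14}$$

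*Step 4: the integral.* By (10) and (12), the last integral in (14), restricted to $[0,W]$, equals $W-O(\log W)$.

On $[W,\infty)$ its integrand is $2\operatorname{Re}G+O(|G|^2)$, and $\int_W^\infty|G|^2d\omega=O(\log W)$. To treat the linear term, write $G=H'G-G'$. Differentiating $H$ gives
$$|H'(\mathrm i\omega)|\le C\,\frac{\log(2+x)}{1+x}\qquad(x=\omega-W\ge0).$$
Therefore
$$\Big|\int_W^\infty G(\mathrm i\omega)\,d\omega\Big|\le|G(\mathrm iW)|+C\int_0^\infty\frac{\log(2+x)}{(1+x)^{3/2}}\,dx\le C.$$

We conclude that $\kappa_{n_W}\ge W/\pi-C\log W$. By (13), this is the claimed bound for $n=n_W$. For every large $n$, (13) also provides an $\ell$ with $n-C\le n_W\le n$. Monotonicity of $\kappa_n$ completes the proof. ∎

## 4 Main results

### 4.1 Energy bounds for the input and the output

The next theorem gives the two energy bounds of [1, Section 4.1] without the additional assumptions made there.

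**Theorem 2.** *Let $\Sigma$ be balanceable, and let the switching signal have dwell times $\mu_q=\kappa_{n_q}$.*

*(a) If $u=0$, then $\|y\|^2\le x(0)^T\mathcal Q_{q_1}x(0)$.*

*(b) If $x(0)=0$, then $x(T_k)^T\mathcal P_{q_k}^{-1}x(T_k)\le\int_0^{T_k}|u|^2dt$ at every switching time $T_k$.*

**Proof of Theorem 2.** (a) Put $x_k=x(T_{k-1}^+)$ and $q=q_k$. The output energy on the $k$th interval is at most $x_k^T\mathcal Q^{(1)}_qx_k$. Since $t_k\ge\kappa_{n_q}$, Lemma 2 gives
$$x_{k+1}^T\mathcal Q_{q_{k+1}}x_{k+1}\le x_k^Te^{A_q^Tt_k}(\mathcal N\mathcal Q)_qe^{A_qt_k}x_k\le x_k^T(\mathcal T\mathcal Q)_qx_k.$$
Add these two bounds, use $\mathcal Q^{(1)}+\mathcal T\mathcal Q=\mathcal Q$, and sum over $k$.

(b) Let $\mathcal R_k$ be the map $u\mapsto x(T_k)$ on $L_2(0,T_k)$, and let $Z_k=\mathcal R_k\mathcal R_k^*$. The claim is equivalent to $Z_k\le\mathcal P_{q_k}$, which holds for $k=1$. If it holds for $k-1$, then with $q=q_k$,
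$$Z_k\le\mathcal P_q^{(1)}+e^{A_qt_k}(\mathcal N^*\mathcal P)_qe^{A_q^Tt_k}\le\mathcal P^{(1)}_q+(\mathcal L^*\mathcal N^*\mathcal P)_q=\mathcal P_q.$$
The second inequality is Lemma 2 for $A_q^T$. ∎

### 4.2 The exact stability threshold

We use a form of the multiple Lyapunov function argument; compare [8].

**Lemma 3.** *Let $\alpha>0$, $\tilde A_q=A_q+\alpha I$ and $X_q>0$. Suppose that $\tilde A_q^TX_q+X_q\tilde A_q\le0$ and*
$$e^{\tilde A_q^Tt}(\mathcal NX)_qe^{\tilde A_qt}\le a_qX_q\qquad(t\ge\mu_q),$$
*where $a_qa_j\le1$ for all $q\ne j$. Then $\Sigma$ is uniformly exponentially stable with dwell times $\mu_q$.*

**Proof of Lemma 3.** Let $u=0$, and put $v(t)=e^{2\alpha t}x(t)^TX_{q_k}x(t)$ on the $k$th interval. This function is nonincreasing between switches, and $v(T_k^+)\le a_{q_k}v(T_{k-1}^+)$. Consecutive modes differ, so grouping the factors in pairs gives $v(t)\le\max(1,a_1,\dots,a_D)\,v(0)$. ∎

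**Theorem 3.** *Fix orders $n_1,\dots,n_D$ and numbers $\mu_1,\dots,\mu_D>0$. All balanceable LSS of these orders are uniformly exponentially stable with these dwell times if and only if*
$$\mu_q\mu_j\ge\kappa_{n_q}\kappa_{n_j}\qquad\text{for all }q\ne j.\tag{15}$$
*In particular, if all orders equal $n$, the least common dwell time that works for all balanceable systems is $\kappa_n$.*

**Proof of Theorem 3.** Assume (15), and take $X,\alpha$ from Lemma 1. By (3) and Lemma 2, Lemma 3 applies with $a_q=\kappa_{n_q}/\mu_q$.

Conversely, suppose that $\mu_1\mu_2<\kappa_{n_1}\kappa_{n_2}$. By Definition 4, there are $f_q(t)=c_q^Te^{A_qt}b_q\in\mathcal E_{n_q}$, for $q=1,2$, with
$$\|f_1\|<1,\qquad\|f_2\|<1,\qquad f_1(\mu_1)f_2(\mu_2)>1.$$
Use these $A_1,A_2$, and set $A_q=-I$ for $q>2$. Put $K_{1,2}=b_2c_1^T$ and $K_{2,1}=b_1c_2^T$, and let all other couplings be zero. Choose $B_q,C_q$ with $B_qB_q^T=C_q^TC_q=I$.

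Let $Y_q=\int_0^\infty e^{A_q^Tt}c_qc_q^Te^{A_qt}dt$, so that $b_q^TY_qb_q=\|f_q\|^2$. Then
$$\mathcal TX=\big((b_2^TX_2b_2)Y_1,\ (b_1^TX_1b_1)Y_2,\ 0,\dots,0\big).$$
Hence $\rho(\mathcal T)=\|f_1\|\|f_2\|<1$, and the system is balanceable by Lemma 1. However, each period of the signal $(1,\mu_1)(2,\mu_2)(1,\mu_1)\cdots$ multiplies the state $b_1$ by $f_1(\mu_1)f_2(\mu_2)>1$. ∎

**Remark 2.** The construction has three further consequences.

- Its output energy is infinite, and an input of finite energy produces an unbounded state. So for equal orders, neither part of Theorem 2 holds in general with a smaller common dwell time.
- Balanceability and instability persist under small perturbations of this example. Its coupling matrices may therefore be taken to have full rank.
- One can violate (15) with $\mu_1+\mu_2$ arbitrarily large. Hence no *average* dwell time works for all balanceable systems, even for scalar modes.

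### 4.3 Stability of the reduced model

The procedure of [1] changes coordinates in each mode so that
$$\mathcal P_q=\mathcal Q_q=\Lambda_q=\operatorname{diag}(\sigma_{q,1},\dots,\sigma_{q,n_q}),\qquad\sigma_{q,1}\ge\dots\ge\sigma_{q,n_q}>0.$$
The reduced system $\hat\Sigma$ keeps the first $r_q\ge1$ coordinates in mode $q$. Hats denote the leading blocks and the maps built from them.

**Theorem 4.** *Let $\Sigma$ be balanceable, and suppose that $\sigma_{q,r_q}>\sigma_{q,r_q+1}$ whenever $r_q<n_q$. Then $\hat\Sigma$ is uniformly exponentially stable with any dwell times satisfying $\mu_q\mu_j>\kappa_{r_q}\kappa_{r_j}$ for all $q\ne j$. In particular, every dwell time larger than $\max_qr_q$ suffices.*

**Proof of Theorem 4.** Absorb the coupling sums in (2) into enlarged input and output matrices. Each mode then becomes a stable balanced linear system with Gramian $\Lambda_q>0$. Pernebo and Silverman [3] proved that truncating such a system between distinct Gramian entries gives a Hurwitz matrix. Thus every $\hat A_q$ is Hurwitz.

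The leading block of the first equation in (2) gives
$$\hat A_q^T\hat\Lambda_q+\hat\Lambda_q\hat A_q+(\hat{\mathcal N}\hat\Lambda)_q\le0.$$
Hence $\hat{\mathcal T}\hat\Lambda\le\hat\Lambda$, and so $\rho(\hat{\mathcal T})\le1$.

For $0<\theta<1$, apply Lemma 1(b) with the couplings $\sqrt\theta\,\hat K_{q,j}$. This gives (3) for the reduced matrices, with $\theta\hat{\mathcal N}$ in place of $\mathcal N$. By Lemma 2, the matrix inequalities of Lemma 3 hold for $\hat\Sigma$ with $a_q=\kappa_{r_q}/(\theta\mu_q)$. For $\theta$ close to one, we have $a_qa_j\le1$ for all $q\ne j$. ∎

### 4.4 Identity coupling matrices

Many switched models have a continuous state. For these, the leading term of the threshold is halved.

**Theorem 5.** *Consider balanceable LSS with $D\ge2$ modes of order $n\ge2$ and all $K_{q,j}=I$.*

*(a) Every such system is uniformly exponentially stable with dwell time $n/2+1$.*

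*(b) For every $0<\mu<\kappa_{\lfloor n/2\rfloor}$, some such system has an unbounded trajectory with zero input and dwell time $\mu$.*

*Consequently, the optimal dwell time for this class is $n/2+O(\log^2n)$, uniformly in $D$.*

**Proof of Theorem 5.** (a) Take $X,\alpha$ from Lemma 1 and fix $q$. Put
$$F=X_q^{1/2}\tilde A_qX_q^{-1/2},\qquad N=X_q^{-1/2}(\mathcal NX)_qX_q^{-1/2}.$$
By (3), $F+F^T\le-N$, so $e^{Ft}$ is a contraction. Thus $\phi(t)=\|N^{1/2}e^{Ft}\|_F^2$ is nonincreasing, and $\frac d{dt}\|e^{Ft}\|_F^2\le-\phi(t)$.

Bernstein's inequality [15] states that $\operatorname{tr}(e^{F}e^{F^T})\le\operatorname{tr}e^{F+F^T}$ for every real square matrix $F$. For $t>1$ we obtain
$$(t-1)\phi(t)\le\int_1^t\phi\le\|e^F\|_F^2\le\operatorname{tr}e^{-N}\le\operatorname{tr}(I+N)^{-1}=:\nu_q.$$
It follows that
$$e^{\tilde A_q^Tt}(\mathcal NX)_qe^{\tilde A_qt}\le\frac{\nu_q}{t-1}X_q.$$

Since the couplings are identities, $X_q+(\mathcal NX)_q=\sum_jX_j$ does not depend on $q$. Therefore
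$$\nu_q=\operatorname{tr}\Big(X_q\big(\textstyle\sum_jX_j\big)^{-1}\Big),\qquad\sum_q\nu_q=n.$$
For $t\ge n/2+1$ we may take $a_q=2\nu_q/n$. Then $a_qa_j\le(\nu_q+\nu_j)^2/n^2\le1$ for $q\ne j$, and Lemma 3 applies.

(b) Let $r=\lfloor n/2\rfloor$. Choose $f(t)=c^Te^{At}b\in\mathcal E_r$ with $\|f\|<1<f(\mu)$. Define
$$R_1=\begin{bmatrix}I_r\\0\end{bmatrix},\quad R_2=\begin{bmatrix}0\\I_r\end{bmatrix},\quad S_1=\begin{bmatrix}I_r&bc^T\end{bmatrix},\quad S_2=\begin{bmatrix}bc^T&I_r\end{bmatrix}.$$
If $n$ is odd, append a zero row to $R_1,R_2$ and a zero column to $S_1,S_2$. Then $S_1R_1=S_2R_2=I_r$ and $S_1R_2=S_2R_1=bc^T$. For $q>2$, let $R_q=0$ and $S_q=0$.

For $\varepsilon>0$, put $B_q=C_q=I$ and
$$A_q=R_qAS_q-\varepsilon^{-1}(I-R_qS_q).$$
Since $R_qS_q$ is a projection,
$$e^{A_qt}=\Phi_q(t)+e^{-t/\varepsilon}(I-R_qS_q),\qquad\Phi_q(t)=R_qe^{At}S_q.$$
Thus $A_q$ is Hurwitz. As $\varepsilon\to0$, $e^{A_qt}$ tends to $\Phi_q(t)$ in $L_2$ and for each $t>0$. Hence $\mathcal T$ tends to the map $\mathcal T_0$ obtained by replacing $e^{A_qt}$ with $\Phi_q(t)$.

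Products of the $\Phi_q$ vanish if they contain a mode $q>2$. Along a sequence alternating between modes 1 and 2,
$$\Phi_{q_k}(t_k)\cdots\Phi_{q_1}(t_1)=R_{q_k}e^{At_k}b\ f(t_{k-1})\cdots f(t_2)\ c^Te^{At_1}S_{q_1}.$$
Integrating the squared norms shows that $\mathcal T_0^kI=O(\|f\|^{2k})$. So $\rho(\mathcal T_0)\le\|f\|^2<1$.

On the other hand, $\Phi_2(\mu)\Phi_1(\mu)$ has the eigenvector $R_2e^{A\mu}b$ with eigenvalue $f(\mu)^2>1$. By continuity, for small $\varepsilon$ we have both $\rho(\mathcal T)<1$ and $\rho(e^{A_2\mu}e^{A_1\mu})>1$. The system is then balanceable and has an unbounded trajectory.

The final assertion follows from (a), (b) and Theorem 1. ∎

## 5 Examples

### 5.1 Scalar modes

Let $D=2$, $A_q=-a<0$, $B_q=C_q=1$ and $K_{1,2}=K_{2,1}=k>1$. The system is balanceable exactly when $k^2<2a$. It is uniformly exponentially stable with dwell time $\mu$ exactly when $\mu>\log(k^2)/(2a)$. The supremum of this threshold over balanceable systems is $\max_a\log(2a)/(2a)=1/e=\kappa_1$.

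### 5.2 Nearly singular couplings

Let $D=2$, $A_q=-I_2$, $B_q=C_q=I_2$, and let both couplings equal $\operatorname{diag}(\sqrt{3/2},\varepsilon)$ with $0\le\varepsilon\le1$. All Gramians equal $\operatorname{diag}(2,1/(2-\varepsilon^2))$.

The constants in [1] must satisfy $(\mathcal N\mathcal Q)_q\ge M\mathcal Q_q$ and $\gamma K_{q,j}^T\mathcal Q_jK_{q,j}<\mathcal Q_q$. This forces $M\le\varepsilon^2$ and $\gamma<2/3$. The resulting dwell time exceeds $\varepsilon^{-2}\log(3/2)$, and none is obtained at $\varepsilon=0$. Theorems 2 and 3 apply with dwell time $\kappa_2\le2$ for all these $\varepsilon$.

## 6 Conclusion

For balanceable switched systems, the existence of the Gramians already guarantees a dwell time. For modes of order $n$, its optimal value is $\kappa_n$, whose first two asymptotic terms are $n-\log^2n/(2\pi^2)$. After truncation between distinct Gramian entries, the guarantee depends only on the reduced orders. With identity couplings, the leading term is $n/2$.

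We have not determined the second term for identity couplings, nor whether the factor $\log\log n$ in Theorem 1 can be removed. Bounds on the output error of the reduced model were not considered.
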